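# A SHORT PROOF THAT THE WAVELET BLUP IS CLOSE TO DIAGONAL SHRINKAGE UNDER A POWER-DECAY PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Lu (2000) derived the best linear unbiased predictor (BLUP) in a wavelet mixed-effects model, and stated that it differs from a diagonal shrinkage estimator by $O(1/(n\lambda))$ almost surely. We give a short proof from one exact identity and one deterministic inequality. We assume a near-equispaced design, compactly supported wavelets of bounded variation, a bounded regression function, uncorrelated errors, and prior variances $O(2^{-2\ell s})$ with $s>1/2$. As $\lambda\to0$ and $n\lambda\to\infty$, the difference at each point is $o(1/(n\lambda))$ in mean square. It is so almost surely if the sample sizes are dyadic, or $s>3/4$, or the errors are i.i.d. with enough moments. Two examples show that the almost sure statement is false without some such restrictions. The optimality properties of the BLUP are proved in full from the same linear equations.

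*Key words and phrases:* Best linear unbiased prediction, diagonal shrinkage, equivalent kernel, mixed-effects model, quadrature error, wavelets.

## 1 Introduction

Consider the observations

$$y_i=f(t_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,\quad t_i\in[0,1],\tag{1}$$

where the errors have mean zero and a positive definite covariance matrix $R$. Huang and Lu (2000), cited below as HL, treat the scaling coefficients of $f$ as fixed effects and its wavelet coefficients as random effects with variances proportional to $\lambda_\ell$. Their Theorem 3.1 identifies the BLUP $\hat f$. Their Theorem 4.1, which has the longest proof and underlies their algorithm, says that diagonal shrinkage reproduces $\hat f$ up to $O(1/(n\lambda))$ almost surely, where $\lambda$ is the regularization parameter. This equivalence is our main subject.

HL expand a matrix inverse in a geometric series and approximate every matrix power by an iterated kernel. Summing the series requires $\lambda_\ell<\lambda$ at every level, which fails as $\lambda\to0$. We use no such expansion. The BLUP is *exactly* diagonal shrinkage applied to the empirical coefficients plus a quadrature error, and in a suitable norm that error is a small fraction of the coefficients themselves.

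The equivalence cannot be proved exactly as printed, since it is false in that generality (Section 5). We prove it for bounded $f$, with the sharper remainder $o(1/(n\lambda))$, under the conditions on basis, design and prior in Section 2. For dyadic sample sizes, which HL use in their implementation, the errors need only be uncorrelated, as in the original statement.

The idea of viewing a penalized estimator as a continuous problem perturbed by the design measure comes from spline smoothing; see Cox (1984), Silverman (1984), and especially Nychka (1995), who works with exponential bounds on a Green's function. The diagonal estimator is the wavelet analogue of the C-spline of Eggermont and LaRiccia (2006), who treat random designs. Our contribution is to carry out the perturbation on wavelet coefficients, where counting overlapping supports replaces the kernel estimates. For wavelet priors, Angelini, De Canditiis and Leblanc (2003) obtain integrated risk rates for a fast approximation to the BLUP, and Hou and Li (2026) obtain uniform risk bounds under random design. We know of no other proof of the equivalence stated by HL.

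Section 2 fixes the model, and Section 3 treats the BLUP. Section 4 states the equivalence, and Section 5 shows its limits. Section 6 concludes. The proofs are collected in the Appendix.

## 2 The prior model

Let $\phi_{j,k}$, $1\le k\le m$, and $\psi_{\ell,k}$, $\ell\ge j$, be an orthonormal wavelet basis of $L_2[0,1]$, with $j\ge0$ fixed. The prior is

$$f=\sum_k\beta_k\phi_{j,k}+\delta Z,\qquad \mathcal W(u,t)=EZ(u)Z(t)=\sum_{\ell\ge j}\sum_k\lambda_\ell\psi_{\ell,k}(u)\psi_{\ell,k}(t).\tag{2}$$

Here $\beta$ is unknown, $\delta>0$, and $Z$ is centered and uncorrelated with the errors. Set $\rho=\delta^2/\sigma^2$ and $\lambda=1/(n\rho)$.

To treat all basis functions alike, write $e_{j-1,k}=\phi_{j,k}$, and $e_{\ell,k}=\psi_{\ell,k}$ for $\ell\ge j$. Let $V(g)$ denote total variation. The letter $C$ denotes constants that do not depend on $n$, $\lambda$, the data or the indices. Section 4 uses three conditions.

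**(A1)** Each $e_{\ell,k}$ vanishes outside an interval $I_{\ell,k}$ of length at most $C2^{-\ell}$, and $\sup|e_{\ell,k}|+V(e_{\ell,k})\le C2^{\ell/2}$. Any interval of length $2^{-\ell}$ meets at most $C$ of the $I_{\ell,k}$ of level $\ell$. Intervals may wrap around the endpoints.

**(A2)** $t_1\le\dots\le t_n$ and $|t_i-i/n|\le C/n$.

**(A3)** $\lambda_\ell\le C2^{-2\ell s}$ for some $s>1/2$.

Condition (A1) holds for continuously differentiable Daubechies wavelets, either periodized or adapted to the interval as in Cohen, Daubechies and Vial (1993). Conditions (A1) and (A2) give the $O(1/n)$ Riemann sum errors that HL use throughout their proof. In particular, we read their "uniformly distributed" design as (A2), not as an i.i.d. sample. Condition (A3) is the class of priors studied in their Section 2.

## 3 The BLUP

Put $Y=(y_i)$, $\Phi(t)=(\phi_{j,k}(t))_k$, $w(t)=(\mathcal W(t,t_i))_i$, $W=(\mathcal W(t_i,t_{i'}))$ and $M=R+\rho W$. Let $X$ have rows $\Phi(t_i)^T$. If $X$ has rank $m$, the equations

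$$M\alpha+X\hat\beta=Y,\qquad X^T\alpha=0\tag{3}$$

have the unique solution $\hat\beta=(X^TM^{-1}X)^{-1}X^TM^{-1}Y$, $\alpha=M^{-1}(Y-X\hat\beta)$. The estimator of HL is

$$\hat f(t)=\Phi(t)^T\hat\beta+\rho\,w(t)^T\alpha.\tag{4}$$

Write $F$ and $\hat F$ for the vectors of values of $f$ and $\hat f$ at the design points. By (3), $Y-\hat F=R\alpha$.

Let $\|f\|_{\mathcal W}^2=\sum_{\ell\ge j,k}\theta_{\ell,k}^2/\lambda_\ell$, where the $\theta_{\ell,k}$ are the wavelet coefficients of $f$ and $0/0=0$. Let $H$ be the space on which this seminorm is finite.

**Theorem 3.1.** *Suppose that $X$ has rank $m$ and $\mathcal W(t,t)<\infty$ for all $t$. Then:*

(i) *for every $t$, $\hat f(t)$ is the unique linear predictor of least mean squared error among those unbiased for $f(t)$ at every $\beta$;*

(ii) *$\hat f$ is the unique minimizer over $H$ of $n^{-1}(Y-F)^TR^{-1}(Y-F)+\lambda\|f\|_{\mathcal W}^2$;*

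(iii) *for every $t$, $\hat f(t)$ is minimax among linear estimators of $f(t)$, under squared error, over $\{f\in H:\|f\|_{\mathcal W}\le\delta\}$.*

These are Theorems 3.1, 3.2 and 3.4 of HL, with the radius in (iii) matched to $\lambda$. They go back to Goldberger (1962), Kimeldorf and Wahba (1971) and Li (1982); see also Huang and Lu (2001). The proof of (i) rests on the classical covariance criterion (Rao (1973)), and we claim no new idea there. Checking the criterion directly on (3) removes the constrained minimization and the computation of the weights.

## 4 Asymptotic equivalence

From now on $R=I$. Put $a_{j-1}=1$, and $a_\ell=\lambda_\ell/(\lambda_\ell+\lambda)$ for $\ell\ge j$. The diagonal shrinkage estimator, written $\hat f_L+\hat f_{res,DS}$ by HL, is

$$\hat f_{DS}=\sum_{\ell\ge j-1}\sum_k a_\ell\,\hat\gamma_{\ell,k}\,e_{\ell,k},\qquad \hat\gamma_{\ell,k}=\frac1n\sum_{i=1}^n y_i\,e_{\ell,k}(t_i).\tag{5}$$

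Let $\Delta=\hat f-\hat f_{DS}$. We hold $f$ and $\sigma$ fixed, and let $\lambda$ vary with $n$ through $\delta$.

**Theorem 4.1.** *Assume (A1)–(A3). Let $f$ be bounded, and let $\epsilon_1,\epsilon_2,\dots$ be uncorrelated with mean zero and variance one. If $\lambda\to0$ and $n\lambda\to\infty$, then $n\lambda\Delta(t)\to0$ in mean square for every $t\in[0,1]$. Moreover,*

$$\hat f(t)=\hat f_{DS}(t)+o\Big(\frac1{n\lambda}\Big)\quad\text{a.s.}$$

*in each of the following cases:*

(a) *$n$ runs through the powers of two;*

(b) *$s>3/4$;*

(c) *the errors are i.i.d. and $E|\epsilon_1|^q<\infty$ for some $q>1/(2s-1)$, as holds for Gaussian errors.*

*In cases (b) and (c) the remainder is uniform in $t$.*

Almost every path of the prior is bounded if $Z$ is Gaussian or if $s>1$. Indeed, the expected supremum of level $\ell$ of $Z$ is $O((\ell2^\ell\lambda_\ell)^{1/2})$ in the Gaussian case and $O(2^\ell\lambda_\ell^{1/2})$ in general.

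The theorem follows from an inequality that holds for every data vector. Fix $\kappa$ with $0<\kappa\le1$ and $\kappa<2s-1$. For a coefficient array $z$, define

$$\|z\|=\sup_{\ell,k}\frac{2^{\ell/2}|z_{\ell,k}|}{\omega_\ell},\qquad \omega_\ell=2^{\kappa\ell}\Big(1+\frac{2^\ell}{n}\Big).$$

**Proposition 4.2.** *Assume (A1)–(A3). If $\lambda\le1$ and $n\lambda$ exceeds a sufficiently large constant, then for every $Y\in\mathbb R^n$,*

$$\sup_t|\Delta(t)|\le C\,\|\hat\gamma\|\;\frac{\lambda^{-(1+\kappa)/(2s)}\log(2/\lambda)}{n}.\tag{6}$$

Since $1+\kappa<2s$, the last fraction is $o(1/(n\lambda))$ as $\lambda\to0$.

## 5 Limits of the equivalence

Theorem 4.1 of HL asks only for uncorrelated errors and, through their standing assumptions, for $\sum_\ell2^\ell\lambda_\ell<\infty$. This is not enough.

**Proposition 5.1.** *Take $t_i=i/n$, $\sigma=1$, any $f$, and a periodized, continuously differentiable Daubechies basis. In each setting below, one can choose $(\lambda_\ell)$ and $\lambda=\lambda(n)$, with $\lambda\to0$ and $n\lambda\to\infty$, so that $\limsup n\lambda|\Delta(1/2)|=\infty$ with probability at least $1/2$.*

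(a) *The errors are i.i.d. $N(0,1)$, $n$ runs through the powers of two, and $\sum_\ell2^\ell\lambda_\ell<\infty$.*

(b) *Condition (A3) holds with any prescribed $s\in(1/2,5/8)$, $n$ is unrestricted, and the errors are a suitable uncorrelated sequence with mean zero and variance one.*

Thus (A3) cannot be weakened to summability, and the list of cases in Theorem 4.1 cannot simply be deleted. The proofs in Section 4 do not depend on these examples.

## 6 Concluding Discussion

Equations (3) yield both the optimality of the BLUP and the identity behind its diagonal approximation. The approximation is then deterministic, and probability enters only to bound $\|\hat\gamma\|$. We have not decided the almost sure statement when $5/8\le s\le3/4$, $n$ is unrestricted and the errors are merely uncorrelated. Theorem 4.1 also does not cover unbounded $f$ or wavelets of unbounded variation.

## 7 Appendix. Proofs

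**Proof of Theorem 3.1:** (i) Write $\hat f(t)=L^TY$, and try two kinds of input in (3). The input $Y=X\beta$ has solution $(\alpha,\hat\beta)=(0,\beta)$. Hence $X^TL=\Phi(t)$, which is unbiasedness. The input $Y=Mv$ with $X^Tv=0$ has solution $(v,0)$. Hence $L^TMv=\rho\,w(t)^Tv$, and

$$\operatorname{Cov}\big(v^TY,\hat f(t)-f(t)\big)=\sigma^2\{L^TMv-\rho\,w(t)^Tv\}=0.$$

Every linear unbiased predictor is $\hat f(t)+v^TY$ for such a $v$. Its mean squared error therefore exceeds that of $\hat f(t)$ by $\sigma^2v^TMv$, which is positive unless $v=0$.

(ii) The wavelet coefficients of $\hat f$ are $\rho\lambda_\ell\sum_i\alpha_i\psi_{\ell,k}(t_i)$, so $\|\hat f\|_{\mathcal W}^2=\rho^2\alpha^TW\alpha<\infty$. Let $g\in H$ have design values $G$. Since $X^T\alpha=0$, we have $\langle\hat f,g\rangle_{\mathcal W}=\rho\,\alpha^TG$. On replacing $\hat f$ by $\hat f+g$ in the criterion, the cross term is $-2n^{-1}\alpha^TG+2\lambda\rho\,\alpha^TG=0$. The increase is thus $n^{-1}G^TR^{-1}G+\lambda\|g\|_{\mathcal W}^2$, which is positive for $g\ne0$ because $X$ has rank $m$.

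(iii) The maximal risk of an estimator $L^TY$ is infinite unless $X^TL=\Phi(t)$. In that case, by the Cauchy–Schwarz inequality, it equals

$$\sigma^2L^TRL+\delta^2\sum_{\ell\ge j,k}\lambda_\ell\Big\{\sum_iL_i\psi_{\ell,k}(t_i)-\psi_{\ell,k}(t)\Big\}^2.$$

This is the mean squared error minimized in (i). Q.E.D.

**Proof of Proposition 4.2:** Let $Q(g)=\int_0^1g-n^{-1}\sum_ig(t_i)$. If $g$ vanishes outside an interval $I$, then

$$|Q(g)|\le CV(g)/n\qquad\text{and}\qquad|Q(g)|\le C(|I|+1/n)\sup|g|.\tag{7}$$

The first bound is Koksma's inequality (Kuipers and Niederreiter (1974)). To see it, compare $g$ on $((i-1)/n,i/n]$ with $g(t_i)$ and sum over $i$, using (A2). The second holds because $I$ contains at most $n|I|+C$ design points. The first also gives $n^{-1}X^TX\to I$, so $\hat f$ is defined for large $n$.

*Step 1: the identity.* By (4), $\hat f=\sum\theta_{\ell,k}e_{\ell,k}$, and the series converges uniformly because $\sum2^\ell\lambda_\ell<\infty$. Put $r_{\ell,k}=n^{-1}\sum_i\{y_i-\hat f(t_i)\}e_{\ell,k}(t_i)$. Since $\alpha=Y-\hat F$, equations (3) and (4) say that

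$$r_{j-1,k}=0,\qquad\theta_{\ell,k}=(\lambda_\ell/\lambda)\,r_{\ell,k}\quad(\ell\ge j).$$

So $z=\theta+r$ satisfies $\theta_{\ell,k}=a_\ell z_{\ell,k}$ at every level. As $\theta_{\ell,k}=\int\hat fe_{\ell,k}$, we obtain

$$\hat f=\sum_{\ell,k}a_\ell z_{\ell,k}e_{\ell,k},\qquad z_{\ell,k}=\hat\gamma_{\ell,k}+Q(\hat fe_{\ell,k}).\tag{8}$$

The norm $\|z\|$ is finite, since $\hat f$ is bounded and $\omega_\ell\ge2^\ell/(2n)$.

*Step 2: the quadrature error.* Let $f_p$ be the level-$p$ part of $\hat f$. Its coefficients are at most $2^{-p/2}a_p\omega_p\|z\|$ in absolute value, so $\sup|f_p|\le Ca_p\omega_p\|z\|$. At most $C(1+2^{p-\ell})$ of its terms meet $I_{\ell,k}$, and $V(e_{p,k'}e_{\ell,k})\le C2^{(p+\ell)/2}$. Use the first bound in (7) if $2^p\le n$, and the second otherwise. This gives

$$2^{\ell/2}|Q(f_pe_{\ell,k})|\le C\|z\|\,a_p\omega_p\,\frac{2^\ell+\min(2^p,n)}{n}.\tag{9}$$

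Put $d=\lambda^{-1/(2s)}$, so that $1\le d\le d^{1+\kappa}\le1/\lambda\le n$. By (A3), $a_p\le C\min\{1,(d/2^p)^{2s}\}$. Splitting the sums at $2^p=d$ gives

$$\sum_pa_p\le C\log(2d),\qquad\sum_pa_p2^{bp}\le Cd^{\,b}\quad\text{for each fixed }b\in(0,2s).\tag{10}$$

Hence $\sum_pa_p\omega_p\le Cd^\kappa$. Since $\omega_p\min(2^p,n)\le2\cdot2^{(1+\kappa)p}$, also $\sum_pa_p\omega_p\min(2^p,n)\le Cd^{1+\kappa}$. Summing (9) over $p$ and using (8),

$$2^{\ell/2}|z_{\ell,k}-\hat\gamma_{\ell,k}|\le C\|z\|\,\frac{d^\kappa(2^\ell+d)}{n}.\tag{11}$$

*Step 3: conclusion.* The inequality $x^{1-\kappa}\le1+x$ gives

$$2^\ell/n\le n^{-\kappa}\omega_\ell.\tag{12}$$

Dividing (11) by $\omega_\ell\ge1/2$, we get

$$\|z-\hat\gamma\|\le C\{(d/n)^\kappa+d^{1+\kappa}/n\}\|z\|\le C(n\lambda)^{-\kappa}\|z\|.$$

So $\|z\|\le2\|\hat\gamma\|$ once $n\lambda$ is large. Now subtract (5) from (8), and use (11) and (10):

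$$\sup_t|\Delta(t)|\le C\sum_\ell a_\ell\max_k2^{\ell/2}|z_{\ell,k}-\hat\gamma_{\ell,k}|\le C\|\hat\gamma\|\,\frac{d^{1+\kappa}\log(2d)}{n}.$$

This proves (6). Q.E.D.

**Proof of Theorem 4.1:** Let $\Delta_v$ and $\hat\gamma(v)$ correspond to the data vector $v$. For every admissible $\kappa$, (6) gives $n\lambda\sup|\Delta_v|\le o(1)\|\hat\gamma(v)\|$, uniformly in $v$. We have two bounds on this norm:

$$\|\hat\gamma(v)\|\le C\Big(\frac1n\sum_i|v_i|^{1/\kappa}\Big)^{\kappa},\qquad\|\hat\gamma(v)\|\le Cn^{-\kappa}\max_{i\le n}|v_1+\dots+v_i|.\tag{13}$$

The first is Hölder's inequality, since $I_{\ell,k}$ contains a fraction at most $C(2^{-\ell}+1/n)$ of the design. For the second, summation by parts gives $|\hat\gamma_{\ell,k}(v)|\le C2^{\ell/2}n^{-1}\max_i|v_1+\dots+v_i|$, and (12) applies.

By linearity, $\Delta=\Delta_F+\sigma\Delta_\epsilon$. Since $f$ is bounded, the first bound in (13) gives $n\lambda\sup|\Delta_F|\to0$. It remains to treat $\Delta_\epsilon$.

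*Mean square, and case (a).* Take $\kappa\le1/2$, and write $n\lambda\Delta_v(t)=\sum_ib_iv_i$. Since $1/\kappa\ge2$, the first bound gives $|\sum b_iv_i|\le Cn^{-\kappa}(\sum v_i^2)^{1/2}$. Choosing $v=b$ yields

$$E\{n\lambda\Delta_\epsilon(t)\}^2=\sum_ib_i^2\le Cn^{-2\kappa}.$$

This tends to zero. It is also summable over the powers of two, which gives almost sure convergence along them.

*Case (b).* Take $\kappa>1/2$. The Rademacher–Menshov theorem states that $\sum c_i\epsilon_i$ converges a.s. if the $\epsilon_i$ are orthonormal and $\sum c_i^2\log^2i<\infty$ (Kashin and Saakyan (1989)). With $c_i=i^{-\kappa}$, Kronecker's lemma gives $\epsilon_1+\dots+\epsilon_n=o(n^\kappa)$ a.s. Apply the second bound in (13).

*Case (c).* We may assume $q\ge2$. Take $\kappa=1/q$, and apply the first bound in (13) with the strong law of large numbers. Q.E.D.

**Proof of Proposition 5.1:** Let $\phi$ and $\psi$ generate the basis, and put $c=\sum_{k\in\mathbb Z}\psi(k)^2$. Computing the reproducing kernel of $V_1=V_0\oplus W_0$ at $(0,0)$ in two ways gives $c=\sum_k\phi(k)^2$. This is positive because $\sum_k\phi(k)=1$. For large $\ell$ we have $\sum_k\psi_{\ell,k}(1/2)^2=c2^\ell$.

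We choose rapidly increasing levels $\ell_1<\ell_2<\cdots$ and a summable sequence $\tau_r>0$. Put $\lambda_{\ell_r}=\tau_r2^{-\ell_r}$, and $\lambda_\ell=0$ at all other levels. Let $T_r=\sum_{r'\ge r}\tau_{r'}$ and $N_r=2^{\ell_r-A}$, with $N_r\ge4N_{r-1}$. The integer $A$ is fixed so large that, for $n\le2N_r$, we have $2^{\ell_r}\ge2n/c$ and no wavelet of level at least $\ell_r$ is nonzero at two design points.

For $2N_{r-1}<n\le2N_r$ take $\rho=\rho_r$, where $\rho_r\to0$ and $\rho_r\ge1/(r+2)$. Then $\lambda\to0$ and $n\lambda\to\infty$.

*The weight of one observation.* Let $r$ be large, let $n\in(N_r,2N_r]$ be even, and let $Y$ be the unit vector at index $n/2$. The levels $\ell\ge\ell_r$ contribute a diagonal matrix $D$ to $\rho W$, with $0\le D\le I$. Its entry at $n/2$ is $x=c\rho_rT_r$. At those levels $\lambda_\ell/\lambda\le xn/(c2^\ell)\le x/2$, so

$$\hat f_{DS}(1/2)\ge\sum_{\ell\ge\ell_r}\frac{c2^\ell a_\ell}{n}\ge\frac{x}{1+x/2}.$$

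Let $g$ be the part of $\hat f$ below level $\ell_r$, with design values $G$. By (3) and (4), $\alpha=(I+D)^{-1}(Y-G)$. Also $\alpha^TG=\rho\,\alpha^TW'\alpha\ge0$, where $W'$ is the part of $W$ below level $\ell_r$. Hence

$$\tfrac12G^TG\le G^T(I+D)^{-1}G\le Y^T(I+D)^{-1}G\le g(1/2).$$

The function $g$ lies in a finite-dimensional space determined by $\ell_1,\dots,\ell_{r-1}$. By (7), if $\ell_r$ is large enough, then $g(1/2)^2\le C_rG^TG/n$ with $C_r$ independent of $\ell_r$. It follows that $0\le g(1/2)\le2C_r/n$, and

$$\hat f(1/2)=1-\alpha_{n/2}=\frac{x+g(1/2)}{1+x}\le\frac{x}{1+x}+\frac{2C_r}{n}.$$

Thus $-\Delta(1/2)\ge x^2/6-2C_r/n$. In both constructions below, $\ell_r$ can be taken so large that $N_rx^2\ge24C_r$. For general data, the coefficient of $y_{n/2}$ in $n\lambda\Delta(1/2)$ then has absolute value at least

$$B_r=c^2\rho_rT_r^2/12.$$

(a) Take $\rho_r=T_r=\{\log(r+2)\}^{-1/7}$ and $n=2N_r$. Given the errors with index at most $2N_{r-1}$, the variable $n\lambda\Delta(1/2)$ is normal with standard deviation at least $B_r=(c^2/12)\{\log(r+2)\}^{-3/7}$. For any fixed $K$, its absolute value therefore exceeds $K$ with conditional probability at least $1/r$ for large $r$. Since $\prod_r(1-1/r)=0$, this happens infinitely often almost surely.

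(b) Take $\tau_r=2^{(1-2s)\ell_r}$ and $\rho_r=1/r$. Then (A3) holds, and $N_rx^2\ge N_r^{3-4s}/(Cr^2)$ can be made as large as required.

In each block $N_r/2<i\le N_r$, pick $i_r$ uniformly, set $\epsilon_{i_r}=\pm(N_r/2)^{1/2}$, and set the other errors of the block to zero. Outside the blocks put $\epsilon_i=\pm1$. All choices are independent and all signs are symmetric, so the errors are uncorrelated with mean zero and variance one.

Take $n=2i_r$. Conditionally on everything except the sign of $\epsilon_{i_r}$, at least one of the two signs gives

$$n\lambda|\Delta(1/2)|\ge B_r(N_r/2)^{1/2}\ge\frac{N_r^{5/2-4s}}{Cr}.$$

The right side tends to infinity because $s<5/8$. Each of these events has probability at least $1/2$, so by Fatou's lemma infinitely many of them occur with probability at least $1/2$. Q.E.D.
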